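# Locality and first-order grokking transitions in fully trained tensor networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the tensor-network student of Žunkovič and Ilievski with all tensors trained. We prove that the students with zero test error fill a set of positive volume, at some bond dimension, if and only if the teacher rule is local. The reason is a phase transition. For almost all parameters, the test error on long inputs is exactly 1/2 unless the attention matrices share an invariant cone. We obtain the exact finite-size scaling function at the boundary of the cone phase and bound its diverging length scale. For every cellular automaton, gradient flow has a positive probability of producing a perfect step: the training error is zero throughout, while the test error stays at 1/2 for an arbitrarily long time and then jumps to zero forever. Finally, fitting a local rule up to length $n$ with a margin puts the student within $O(1/n)$ of the cone phase, independently of the bond dimension. This rate is sharp.

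## 1 Introduction

A network groks when its test error remains high long after it has fitted the training data and then falls to zero [2]. Žunkovič and Ilievski [1] proposed that grokking is a phase transition caused by the locality of the learned rule. They solved two perceptron models and mapped a tensor-network student with frozen attention tensors onto a perceptron. For the student with all tensors trained, their evidence is numerical.

Three questions remained open. What changes in an individual trained network at the transition? Is locality necessary? What happens for algebraically decaying rules, which lie between cellular automata and the mean-field teacher? We answer these questions for the fully trained student with open boundary conditions.

**Main contributions–** We have four main results.

- We identify the structure that has to form. Without an invariant cone, a generic student is exactly at chance for every teacher. Near the phase boundary its advantage over chance on inputs of length $M$ is proportional to $e^{-M/\xi}$, with a diverging length $\xi$ (Section 3).
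- We prove that the grokking probability is zero for every non-local rule, and positive for every local rule once the bond dimension is large enough (Section 4.2).
- We show that wide random networks start in the chance phase, and that the scaling law applies wherever a typical trajectory leaves it. For every local rule, the test error jumps from 1/2 to 0 with positive probability (Sections 4.1 and 4.3).
- We prove that fitting short strings with a margin already brings a student close to the cone phase, with a sharp and dimension-free rate (Section 4.4).

**Broader impact–** The student is a bidirectional linear recurrent network with input-dependent transition matrices. Our results show that such a network can be accurate up to an exponentially large length and at chance beyond it. They also show that a rule can be exactly representable and yet have zero probability of being learned exactly.

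## 2 Related work

Grokking was reported in [2] and linked to structure formation in [3]. In [1] this link was observed on average over training runs, but not for every run. Rigorous results include the change of implicit bias in homogeneous networks [4] and end-to-end grokking in ridge regression [5]. A mean-field analysis of two-layer networks predicts a first-order transition [6], while a numerical finite-size study leaves the order unresolved [7]. In perceptron theory, the standard discontinuous transition to perfect generalisation uses discrete weights [8]. Our weights are continuous and finite in number, and the thermodynamic limit is the input length.

Length generalisation has been proved for symmetric linear recurrent networks [10] and for minimum-complexity interpolators [11]. Chung, Choi and Kim [12] show that exact affine state trackers cannot correct errors. The closest precedent for our locality theorem is due to Rabin [13]. Probabilistic automata with strictly positive matrices and an isolated cut-point accept only languages determined by a bounded suffix, and they are stable under perturbation. We derive positivity and the margin from zero test error instead of assuming them.

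Our tools come from products of random matrices [14]. The dichotomy for random walks on the sphere, according to whether an invariant cone exists, is due to Guivarc'h and Le Page [15]. We reprove the form we need. We perturb the transfer operator using [16], and exponential switching laws are familiar from metastable maps [17]. Boundaries of cone conditions for $2\times2$ matrices are described in [18], and sign transitions of directed paths are studied in [19].

## 3 Phases of the tensor-network student

### 3.1 Teacher and student models

Inputs are strings $x\in\{-,+\}^M$, with the symbols identified with $\pm1$. Test inputs are uniform. A teacher assigns a label $y_i(x)=\pm1$ to each position. We assume only that it has a *rule*: a measurable $f:\{-,+\}^{\mathbb Z}\to\{\pm1\}$ such that the expected fraction of positions with $y_i(x_1\dots x_M)\ne f((x_{i+k})_{k\in\mathbb Z})$ tends to zero.

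The rule is *local* if it almost surely equals a function of finitely many symbols. A *$K$-local teacher*, with $K\ge1$, computes $y_i$ as a fixed function of $x_{i-K},\dots,x_{i+K}$, padding the string with $-$ as in [1].

The student $\theta=(A,B,v,u)$ consists of real $d\times d$ matrices $A_\pm,B_\pm$ and vectors $v,u\in\mathbb R^d$, where $d\ge2$. For a word $w$, put $A_w=A_{w_1}A_{w_2}\cdots$. On the string $w\,a\,w'$, the prediction at the symbol $a$ is the sign of

$$
\hat y=\frac{v^TA_wB_aA_{w'}u}{|A_w^Tv|\,|A_{w'}u|}. \tag{1}
$$

We set $\hat y=0$ if a context vector vanishes. The test error at length $M$ and the test error over all lengths are

$$
E_M=\frac12-\frac1{2M}\sum_{i=1}^M\mathbb E[y_i\operatorname{sgn}\hat y_i],
\qquad E=\lim_{M\to\infty}\frac{E_M+E_{M+1}}2 .
$$

We use operator norms, with $\|A\|=\max_a\|A_a\|$, and write $[z]=z/|z|$.

A *proper cone* is closed and convex, has non-empty interior, and contains no line. The tensor $A$ is *ordered* if both $A_\pm$ map one proper cone $\mathcal C$ into itself. Let $\mathcal O$ be the open set of tensors that map $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$ for some proper cone.

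The tensor is *regular* if three conditions hold:

- both matrices are invertible;
- they preserve no finite union of non-zero proper subspaces;
- some $A_w$ has a unique eigenvalue of maximal modulus, and this eigenvalue is simple.

A student is regular if $A$ is regular and $B_\pm,v,u$ are non-zero. A tensor is *irreducible* if it preserves no non-zero proper subspace.

**Lemma 1.**

(a) Ordered tensors belong to $\overline{\mathcal O}$. Irreducible tensors in $\overline{\mathcal O}$ are ordered.

(b) Almost every tensor is regular, and $\partial\mathcal O$ has Lebesgue measure zero.

(c) For $d\ge3$, the non-regular tensors that are invertible or lie in $\partial\mathcal O$ have zero $(2d^2-1)$-dimensional Hausdorff measure.

The proof is in Appendix A.

### 3.2 Test error and finite-size scaling

**Theorem 1 (two phases).** For every teacher and every regular student, $E$ exists. If $A$ is not ordered, then $E=1/2$. For independent standard Gaussian entries, $\mathbb P(A\in\overline{\mathcal O})\to0$ as $d\to\infty$.

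**Theorem 2 (scaling law).** Let $\theta_c$ be a regular student with $A_c$ ordered. Near $A_c$ there is a *generalisation length* $\xi(A)\in(0,\infty]$, independent of the teacher and of $B,v,u$, such that

$$
\frac12-E_M(\theta)=\Big(\frac12-E(\theta_c)\Big)e^{-M/\xi(A)}+o(1) \tag{2}
$$

as $\theta\to\theta_c$ and $M\to\infty$ at arbitrary relative rates. On $\overline{\mathcal O}$ we have $\xi=\infty$. There are constants $c,C,\alpha>0$, depending on $A_c$, such that at distance $\delta=\operatorname{dist}(A,\mathcal O)>0$,

$$
c\,\delta^{-\alpha}\le\xi(A)\le e^{C/\delta}. \tag{3}
$$

The form of the upper bound is attained in Theorem 5.

The normalised right context is a Markov chain on the unit sphere, with transfer operator

$$
P_A\phi(r)=\tfrac12\phi([A_-r])+\tfrac12\phi([A_+r]).
$$

The left context follows the transposed tensor, which is regular or ordered whenever $A$ is. For regular $A$ we use two classical facts [14, Part A, Chapters III and V].

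- **(F1)** The chain on projective space has a unique stationary measure $\bar\mu$, and hyperplanes are $\bar\mu$-null. For continuous even $\phi$, we have $P_A^n\phi\to\bar\mu(\phi)$ uniformly.
- **(F2)** There are $\alpha\in(0,1]$, $\kappa<1$ and $C$ such that $\mathbb E\sin^\alpha\angle(A_wr,A_wr')\le C\kappa^n\sin^\alpha\angle(r,r')$ for a uniform word $w$ of length $n$.

Suppose a regular $A_c$ preserves $\mathcal C$. The right chain then has a stationary measure $\mu_R$ in $\mathcal C$, and the left chain has one, $\mu_L$, in the dual cone. By (F1) they are unique and give no mass to hyperplanes. Define

$$
h_R(r)=\int\operatorname{sgn}(\ell^Tr)\,d\mu_L(\ell),\qquad
h_L(\ell)=\int\operatorname{sgn}(\ell^Tr)\,d\mu_R(r).
$$

Below, $\|\cdot\|_\alpha$ is the $\alpha$-Hölder norm.

**Lemma 2.** Let $A_c$ be regular.

(a) If neither $A_c$ nor $-A_c$ is ordered, then $P_{A_c}^n\phi\to0$ for every odd $\alpha$-Hölder function $\phi$.

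(b) If $A_c$ is ordered, then for $A$ near $A_c$ the operator $P_A$ has a real odd eigenfunction $g_A$ with eigenvalue $\rho(A)\le1$. As $A\to A_c$, we have $\rho(A)\to1$ and $g_A\to h_R$ uniformly, and $\|g_A\|_\alpha$ stays bounded. If also $n\to\infty$, then uniformly in $r$,

$$
P_A^n\phi(r)=\mu_R(\phi_{\rm even})+\rho(A)^nh_R(r)\,\mu_R(\phi_{\rm odd})+o(1)\|\phi\|_\alpha . \tag{4}
$$

The proof is in Appendix B. We define $\xi$ by $\rho=e^{-1/\xi}$.

*Proof of Theorem 1 and Eq. (2).* Approximate $f$ by a rule $f_k$ depending on $x_{-k},\dots,x_k$. This changes $E_M$ by at most $\mathbb P(f\ne f_k)+o(1)$, uniformly in $\theta$. We may therefore assume $f=f_k$.

Condition on the $2k+1$ symbols around a position. The label is then fixed, and the mean prediction is

$$
s_{m,n}(X)=\mathbb E\operatorname{sgn}(v^TA_wXA_{w'}u).
$$

Here $X\ne0$ is the product of the matrices in the window. The words $w,w'$ are independent and uniform, with lengths satisfying $m+n=M-2k-1$. Outside a vanishing fraction of positions, both lengths tend to infinity. The function $\operatorname{sgn}(\ell^TXr)$ is odd in each variable. By (F1), its discontinuities are null for every limiting law of the two contexts.

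If neither $A$ nor $-A$ is ordered, these laws are symmetric by Lemma 2(a). Hence $s_{m,n}\to0$ and $E_M\to1/2$.

Now let $\theta\to\theta_c$ with $A_c$ ordered, and let $\rho_L$ be the eigenvalue of the left chain. Apply Eq. (4) to both chains along subsequences on which $\rho_L^m$ and $\rho^n$ converge. This gives

$$
s_{m,n}(X)=\rho_L^m\rho^n\,h_L(v_c)h_R(u_c)\iint\operatorname{sgn}(\ell^TX_cr)\,d\mu_L\,d\mu_R+o(1). \tag{5}
$$

The formula also holds for $X=I$ and boundary vectors inside the two cones. In that case it reads $s_{m,n}(I)=\rho_L^m\rho^n+o(1)$, and its left side depends only on $m+n$. Replace $(m,n)$ by $(j,m+n-j)$, where $j\to\infty$ so slowly that $\rho_L^j,\rho^j\to1$. We obtain $\rho_L^m\rho^n=\rho^{m+n}+o(1)$.

Summing Eq. (5) over windows and positions now gives $\frac12-E_M(\theta)=\Delta\rho^M+o(1)$ for a constant $\Delta$. At $\theta=\theta_c$ we have $\rho=1$, so $E_M(\theta_c)$ converges and $\Delta=\frac12-E(\theta_c)$. This proves Eq. (2).

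Replacing $A$ by $-A$ multiplies every output by $(-1)^{M-1}$. So if $-A$ is ordered, the convergence just proved gives $E_M+E_{M+1}\to1$.

Finally, on $\overline{\mathcal O}$ the spectral radius of $A_-$ is an eigenvalue, by the Perron–Frobenius theorem and continuity. For a real Gaussian matrix, the probability that an eigenvalue of maximal modulus is real tends to zero [20, Section 1]. ∎

### 3.3 Generalisation length

The upper bound in Eq. (3) needs a quantitative statement: positivity on short words forces a tensor to be nearly ordered. We prove it by letting the recurrence restart with a small weight, as in regeneration constructions for Markov chains. Here old contributions can have either sign, so they must be controlled in the same induction.

For a fixed string, write $A_{(i,j]}=A_{x_{i+1}}\cdots A_{x_j}$.

**Lemma 3 (restart lemma).** Let $|p|,|q|\le1$, $0<\gamma\le1$ and $n\ge1$. Suppose that $p^TA_wq\ge\gamma\|A_w\|>0$ whenever $|w|\le n$. For $0<\varepsilon\le\gamma/4$, put

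$$
\eta=\frac2{\gamma\varepsilon n},\qquad A'_a=A_a(I+\eta\,qp^T).
$$

For every string, $p^TA'_{(0,j]}=\sum_{i=0}^jc_i\,p^TA_{(i,j]}$ with $c_0=1$. With $N_j=\sum_{i<j}c_i\|A_{(i,j]}\|$, we have for all $j\ge1$

$$
\tfrac12\gamma\eta N_j\le c_j\le\eta N_j,\qquad
\sum_{i<j-n}c_i\|A_{(i,j]}\|\le\varepsilon N_j. \tag{6}
$$

Moreover, $\operatorname{dist}(A,\mathcal O)\le32\|A\|/(\gamma^2n)$.

*Proof.* The expansion holds with $c_j=\eta\sum_{i<j}c_i\,p^TA_{(i,j]}q$. Assume Eq. (6) at all times before $j$, and put $W_k=\sum_{i<k}c_i\|A_{(i,j]}\|$. For $1\le k<j$, submultiplicativity gives

$$
W_k\le N_k\|A_{(k,j]}\|\le\frac{2}{\gamma\eta}\,c_k\|A_{(k,j]}\|=\frac2{\gamma\eta}(W_{k+1}-W_k).
$$

Since $W_j=N_j$, it follows that $W_{j-n}\le(1+\gamma\eta/2)^{-n}N_j\le\varepsilon N_j$. For $j\le n$ this sum is empty. The hypothesis applies to every term with $i\ge j-n$, so

$$
N_j\ge c_j/\eta\ge\gamma(N_j-W_{j-n})-W_{j-n}\ge\gamma N_j/2 .
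$$

This completes the induction.

We now have $p^TA'_{(0,j]}q=c_j/\eta+c_j\,p^Tq\ge0$ for every string. The vectors $A'_wq$ therefore generate a non-zero invariant closed convex cone inside a half-space. If $A'$ is irreducible, this cone is proper (Appendix A), so $A'\in\overline{\mathcal O}$. Since $p^Tq>0$, the map $A\mapsto A'$ is invertible. An arbitrarily small perturbation of $A$ thus makes $A'$ irreducible while keeping the hypothesis with $\gamma/2$. Taking $\varepsilon=\gamma/8$ gives the distance bound. ∎

*Proof of Eq. (3).* Normalise $g=g_A$ so that $\max g=g(r_*)=1$. We still have $g\to h_R$, and hence $h_R(r_*)\to1$.

*Lower bound.* Let $A'$ be a nearest point of $\overline{\mathcal O}$. It is close to $A_c$, so it is irreducible and therefore ordered. Let $\mu'$ be a stationary measure in its cone. Then

$$
(1-\rho)\,\mu'(g)=\mu'\big((P_{A'}-P_A)g\big)=O(\delta^\alpha).
$$

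Every limit of $\mu'$ as $A\to A_c$ is stationary for $A_c$. By Eq. (4), it is a mixture of $\mu_R$ and its reflection. It is also supported in a closed half-space, so it equals one of these two measures. Thus $|\mu'(g)|\to1$ and $1-\rho=O(\delta^\alpha)$. This includes the case $\delta=0$.

*Upper bound.* Let $p$ and $q$ be the means of $\mu_L$ and $\mu_R$, and put

$$
3\gamma=\min_{\|X\|=1}\iint|\ell^TXr|\,d\mu_L\,d\mu_R>0 .
$$

By Lemma 3, there is a word of length $|w|=O(1/\delta)$ such that $X=A_w/\|A_w\|$ satisfies $p^TXq<\gamma$. The function $\psi(r)=\int\max(0,-\ell^TXr)\,d\mu_L$ is 1-Lipschitz and bounded by one. It satisfies

$$
\mu_R(\psi)\ge\gamma,\qquad 1-h_R([A_wr])\ge2\psi(r).
$$

Fix $m$ large and then take $A$ close to $A_c$. By Lemma 2(b), $P_A^m\psi(r_*)\ge\gamma/2$ and $\|g-h_R\|_\infty\le\gamma/2$, uniformly in $w$. Since $1-g\ge0$, we may keep only the paths whose last $|w|$ steps apply $A_w$. Therefore

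$$
\frac{m+|w|}{\xi}\ge1-\rho^{m+|w|}=P_A^{m+|w|}(1-g)(r_*)\ge2^{-|w|}\frac\gamma2 .
$$

This gives $\xi\le e^{C/\delta}$. ∎

## 4 Learning local rules

We train all parameters by the gradient flow $\dot\theta=-\nabla\mathcal R$, starting from independent standard Gaussian entries. The loss $\mathcal R$ is real analytic on an open set of full measure. An example is the square loss on a finite training set, with or without a sigmoid and $L_2$ regularisation. Statements about a trajectory refer to its interval of existence.

### 4.1 Test error dynamics

A trajectory can meet sets of measure zero, so the regularity of almost every student does not make the crossing point regular. Lemma 1(c) supplies this.

**Theorem 3.** Let $d\ge3$, and let $t_c$ be the first time at which $A(t)\in\overline{\mathcal O}$. Then $\mathbb P(t_c>0)\to1$ as $d\to\infty$. For every teacher, the following statements hold almost surely.

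(a) $E(t)=1/2$ at all times $t<t_c$ outside a discrete set.

(b) If $0<t_c<\infty$, then $\theta(t_c)$ is regular. With $\Delta=\frac12-E(t_c)$,

$$
E_M(t)=\tfrac12-\Delta\,e^{-M/\xi(t)}+o(1)\qquad(t\to t_c,\ M\to\infty),
$$

and $c\,(t_c-t)^{-\alpha}\le\xi(t)<\infty$ just before $t_c$.

*Proof.* Let $D$ be the number of parameters. Let $\mathcal N$ consist of the students whose tensor is exceptional in Lemma 1(c), together with those for which one of $B_\pm,v,u$ vanishes. This set has zero $(D-1)$-dimensional Hausdorff measure. The initial conditions that ever reach $\mathcal N$ are a locally Lipschitz image of a subset of $\mathcal N\times\mathbb R$, so they form a null set.

Every other trajectory is regular on $\partial\mathcal O$ and wherever $\det A_-(t)\det A_+(t)\ne0$. This analytic function is almost surely non-zero at $t=0$, so its zeros are discrete. Now apply Theorems 1 and 2, with $\delta=O(t_c-t)$. ∎

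The transition is thus of first order whenever $\Delta\ne0$, although its length scale diverges. Within the ordered phase, Eq. (2) shows that $E$ is continuous at regular points. The continuous transitions of the frozen-attention model in [1] belong to this phase.

### 4.2 Grokking probability

**Theorem 4 (locality).**

(a) If the rule is not local, then $\{\theta:E(\theta)=0\}$ has Lebesgue measure zero for every $d$.

(b) For a $K$-local teacher and $d>4^K$, there is a non-empty open set of students that make no error on any string.

*Proof of (a).* Suppose the set has positive measure. By Lemma 1 and Theorem 1, almost all its points are regular and have $A\in\mathcal O$. By Fubini's theorem, we can fix such $A,v,u$ so that $E=0$ for a set of $B$ of positive measure.

The matrices map a cone strictly into itself, and their transposes do the same for the dual cone. They therefore contract the corresponding Hilbert metrics [21]. For starting vectors $r_0,\ell_0$ inside the cones, the limits

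$$
r(x)=\lim_n[A_{x_1}\cdots A_{x_n}r_0],\qquad
\ell(x)=\lim_n[A_{x_{-1}}^T\cdots A_{x_{-n}}^T\ell_0]
$$

exist uniformly in $x$. They are continuous and have laws $\mu_R$ and $\mu_L$. Put $F_B(x)=\ell(x)^TB_{x_0}r(x)$. Summing Eq. (5) and letting $f_k\to f$ gives

$$
1-2E=h_L(v)h_R(u)\,\mathbb E[f\operatorname{sgn}F_B].
$$

Hence $\sigma=h_L(v)h_R(u)$ equals $\pm1$, and $E=0$ exactly when $\sigma fF_B>0$ almost surely.

The set of such $B$ is convex and has positive measure, so it has an interior point $B$. Change the $(i,j)$ entry of both $B_\pm$ by $\pm\epsilon$, for each $i,j$ in turn. For small $\epsilon$ this gives

$$
\sigma fF_B\ge\epsilon\max_{i,j}|\ell_ir_j|\ge\epsilon/d\quad\text{almost surely}.
$$

By continuity, $|F_B|\ge\epsilon/d$ everywhere. Thus $\operatorname{sgn}F_B$ is continuous on the compact space $\{-,+\}^{\mathbb Z}$, and it depends on finitely many symbols. Since $f=\sigma\operatorname{sgn}F_B$ almost surely, the rule is local. ∎

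For part (b) we use the $4^K$-dimensional exact attention mentioned in [1]. Index a basis by the words $p$ of length $K$, and define $S_a$ by $e_p^TS_a=e_{p_2\dots p_Ka}^T$. With $\mathbf 1$ the all-ones vector, put

$$
A^0_a=S_a\otimes S_a^T,\qquad \ell_p=2^{-K/2}e_p\otimes\mathbf 1,\qquad r_q=2^{-K/2}\mathbf 1\otimes e_q .
$$

Start from $v^0=\ell_{-\dots-}$ and $u^0=r_{-\dots-}$. The contexts are then $\ell_p$ and $r_q$, where $p$ and $q$ record the $K$ neighbours on each side. Both families are orthonormal, so we can choose $B^0$ with $\hat y=y$ on all strings. For $|w|\ge K$,

$$
A^0_w=2^Kr_{q(w)}\ell_{p(w)}^T,\qquad\text{and}\qquad \ell_p^Tr_q=2^{-K}\ \text{ for all }p,q. \tag{7}
$$

In particular, $A^0_-$ has the simple eigenvalue 1, and its other eigenvalues are zero.

Pad this student $\theta^0$ with zeros to dimension $d>4^K$, and set one new diagonal entry of $A_-$ to $-1$. Call the result $\theta^*$. Near $\theta^*$, the matrix $A_-$ has simple eigenvalues $\omega\approx1$ and $\omega'\approx-1$. Put $\beta=\log(|\omega'|/\omega)$.

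**Lemma 4.** There is a neighbourhood $\mathcal U$ of $\theta^*$ in which the following holds. If $\beta\le0$, the student makes no error on any string. If $\beta>0$, it makes no error on strings whose runs of $-$ have length at most $1/\beta$, and $\operatorname{dist}(A,\mathcal O)\ge c\beta$ for a constant $c>0$.

The proof is in Appendix C. The case $\beta<0$ proves Theorem 4(b).

Following [1], we call the probability of training to zero test error the *grokking probability*. Precisely, we require $E(t)=0$ for all large $t$.

**Corollary.** A non-local rule has grokking probability zero at every bond dimension and for every training set. For discrete gradient descent, apart from countably many step sizes, almost surely $E>0$ at every iteration.

*Proof.* The time-$t$ map of the flow is a diffeomorphism onto its image, so it pulls null sets back to null sets. Apply Theorem 4(a) at integer times.

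For step size $\eta$, the Jacobian $\det(I-\eta\nabla^2\mathcal R)$ is analytic in $\theta$ and is a non-zero polynomial in $\eta$. Apart from countably many $\eta$, it does not vanish identically on any component of the domain. It is then non-zero almost everywhere, and the same argument applies. ∎

For local teachers, Theorem 5 below shows that the grokking probability is positive.

The obstruction is not one of expressivity. Take $A_a=\begin{pmatrix}1/2&a/2\\0&1\end{pmatrix}$, $v=u=e_2$ and $B_a=e_2(1,-\tfrac13)$. This student represents the non-local rule $\operatorname{sgn}(\sum_{k\ge1}2^{-k}x_k-\frac13)$ exactly.

**Algebraically decaying rules–** Consider $f=\operatorname{sgn}\sum_{k\ge1}k^{-s}x_k$ with $s>1/2$. Let $s_c\approx1.73$ solve $\zeta(s_c)=2$. For $s\ge s_c$ the rule simply copies $x_1$.

For $s<s_c$, the tail $T_k=\sum_{j>k}j^{-s}$ exceeds $k^{-s}$ for every $k$, because $k^sT_k$ is non-decreasing. Choosing each symbol to oppose the current partial sum keeps the $k$-th partial sum below $T_k$ in modulus. On the resulting cylinder, both labels have positive probability. The rule is therefore non-local, and its grokking probability is zero for all $s<s_c$.

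**Gibbs learning–** Theorem 4 also reconciles grokking with the $1/N$ learning curves of standard theory [8]. Draw labelled positions independently from a distribution that gives positive mass to every position of every finite string. Let $V_N$ be the Gaussian mass of the students that fit the first $N$ examples, and sample a student from this set. Its probability of misclassifying the next example is $\epsilon_N=1-V_{N+1}/V_N$. We put $\epsilon_N=1$ if $V_N=0$.

The usual telescoping identity [9] gives $\prod_N(1-\epsilon_N)=V_\infty$. Almost surely, $V_\infty$ is the mass of the students that make no error at all. There are two cases.

- For a $K$-local teacher and $d>4^K$, we have $V_\infty>0$. The sampled student is perfect with probability $V_\infty/V_N\to1$, and $\sum_N\epsilon_N<\infty$.
- For a non-local rule, $V_\infty=0$ and $\sum_N\epsilon_N=\infty$. The learning curve is not $O(N^{-\nu})$ for any $\nu>1$.

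### 4.3 Grokking time

**Theorem 5 (a perfect step).** Let the teacher be $K$-local and let $d>4^K$. Use the loss $\mathcal R=\frac12\sum(\hat y_i-y_i)^2$ on any finite set of labelled strings, one of which has length at least two and begins with $-$. For every $T>0$, with positive probability there is a finite time $t_c>T$ such that:

(a) the training error is zero for all $t\ge0$;

(b) $E(t)=1/2$ for all but finitely many $t<t_c$;

(c) $E_M(t)=0$ for all $M$ and all $t\ge t_c$;

(d) $\log\xi(t)\asymp1/(t_c-t)$ as $t\uparrow t_c$.

*Proof.* We first find a trajectory of the $4^K$-dimensional model along which $\omega$ increases. At $\theta^0$, the gradient of $\omega$ is a positive multiple of $v^0(u^0)^T$ in the $A_-$ component. Let $J$ be the Jacobian of the training outputs.

We can choose $B^0$ so that $J\nabla\omega\ne0$. Let $z\ne0$ be the component of $u^0$ orthogonal to all $\ell_p$. Adding $z\sum_qr_q^T$ to both $B^0_a$ changes no output. Under $A_-\mapsto A_-+\epsilon v^0(u^0)^T$, the left context at position two of the specified string becomes $[v^0+\epsilon u^0]$. The added term changes the $\epsilon$-derivative of that output by $|z|^2$. So the derivative is non-zero for at least one of the two choices of $B^0$.

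The Hessian at $\theta^0$ is $H=J^TJ$. It therefore has an eigenvector $b$ with eigenvalue $\sigma>0$ and $\nabla\omega\cdot b<0$. There is a trajectory of the form

$$
\theta^0(t)=\theta^0+e^{-\sigma t}b+o(e^{-\sigma t}).
$$

To construct it, choose $\sigma'\in(\sigma,2\sigma)$ outside the spectrum of $H$. The operator $\partial_t+H$ has a bounded right inverse in the norm $\sup_{t\ge t_0}e^{\sigma't}|\cdot|$, uniformly in $t_0$. The nonlinearity is of second order, so the equation for the remainder is a contraction when $t_0$ is large.

Along this trajectory, $\dot\omega=-\sigma e^{-\sigma t}(\nabla\omega\cdot b+o(1))$. After a shift of time, $\dot\omega>0$ for all $t\ge0$, and the trajectory stays as close to $\theta^0$ as we wish.

Pad it with zeros, and set one new diagonal entry of $A_-$ to the constant $-\omega(T+1)$. The result is a trajectory of the $d$-dimensional model. Indeed, at these points the loss does not depend on the new diagonal blocks of $A$ and $B$. Its derivatives in the other new parameters vanish, because reflecting the new coordinates preserves the loss.

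We take the padded trajectory and its limit inside $\mathcal U$, with $\mathcal U$ so small that the training error vanishes on it. Along the trajectory,

$$
\beta(t)=\log\frac{\omega(T+1)}{\omega(t)}
$$

has negative derivative, vanishes at $T+1$, and has a negative limit.

The limit point is a global minimum of an analytic loss, so it is Lyapunov stable [22]. By stability and continuous dependence, all nearby initial conditions stay in $\mathcal U$ and cross $\beta=0$ exactly once, transversally, at a time $t_c>T$. This open set has positive Gaussian measure. Lemma 4 gives (c). Together with Theorem 1, it also identifies $t_c$ as the first time in $\overline{\mathcal O}$. Theorem 3 then gives (b) and the regularity of $\theta(t_c)$.

For (d), note that $\beta\asymp t_c-t$. Lemma 4 and Eq. (3) give $\log\xi=O(1/\beta)$. A union bound over long runs gives $E_M\le M2^{-1/\beta}$. For $M=\lfloor2^{1/\beta}/8\rfloor$, Eq. (2) therefore yields $e^{-M/\xi}\ge\frac34-o(1)$. Hence $\xi\ge M$ near $t_c$. ∎

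### 4.4 Training length and structure formation

Rescale the student so that $\|A_a\|,\|B_a\|,|v|,|u|\le1$. Write $y(w,a,w')$ for the label of $a$ in $w\,a\,w'$. The student *fits up to length $n$ with margin $\gamma\in(0,1]$* if, for both symbols $a$ and all $|w|,|w'|\le n$,

$$
y(w,a,w')\,v^TA_wB_aA_{w'}u\ge\gamma\|A_w\|\|A_{w'}\|,\qquad
\|A_wA_a\|,\ \|A_aA_w\|\ge\gamma\|A_w\|. \tag{8}
$$

The second condition says that reading one symbol cannot almost erase a context.

**Theorem 6.** There is a constant $C=C(K,\gamma)$, independent of $d$, with the following property. Suppose a student fits a $K$-local teacher up to length $n\ge C$ with margin $\gamma$. Then:

(a) $\operatorname{dist}(A,\mathcal O)\le C/n$. The order $1/n$ cannot be improved.

(b) There are tensors $A^L,A^R$ whose matrices differ from those of $A$ by rank-one terms of norm at most $C/n$, such that the student using $A^L$ on the left and $A^R$ on the right makes no error at any length.

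*Proof.* Fix a word $z$ of length $K$ and put $q=y(z,+,\emptyset)A_zB_+u$. By locality, $y(wz,+,\emptyset)$ does not depend on $w$. Thus Eq. (8) gives

$$
v^TA_wq\ge\gamma\|A_wA_z\|\ge\gamma^{K+1}\|A_w\|>0\qquad(|w|\le n-K).
$$

Lemma 3 proves the bound in (a).

For sharpness, replace the added entry $-1$ of $\theta^*$ by $-e^{1/n}$. All products of length at most $n+1$ then have norm between $1$ and $e^22^K$. After rescaling, Eq. (8) holds with a margin depending only on $K$. By Lemma 4, the distance to $\mathcal O$ is at least $c/n$.

For (b), apply Lemma 3 with $p=v$, margin $\gamma^{K+1}$, length $n-K$ and $\varepsilon=\gamma^{K+1}/16$. Let $A^L=A'$, so that $\eta=O(1/n)$. The left context after $j$ symbols is $\sum_ic_i\,v^TA_{(i,j]}$. Give term $i$ the weight $c_i\|A_{(i,j]}\|$. Call it *good* if $j-i\le n-K$ and either $j-i\ge K$ or $i=0$. A good term is the original student's context for a short word that determines the same label.

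By Eq. (6), the terms with $j-i>n-K$ have total weight at most $\varepsilon N_j$. Equations (6) and (8) also give $N_{k+1}\ge\gamma(1-\varepsilon)N_k\ge\gamma N_k/2>0$. Hence each term with $i\ge1$ and $j-i<K$ has weight at most $\eta N_i\le\eta(2/\gamma)^KN_j$. For large $n$, the fraction of weight that is not good is at most

$$
\varepsilon+K\eta(2/\gamma)^K\le\gamma/8 .
$$

Construct $A^R$ in the same way, and expand the numerator of Eq. (1) on both sides. Pairs of good terms carry at least a fraction $1-\gamma/4$ of the product weight, and each has the correct sign with margin $\gamma$. Any other pair contributes at most its weight in modulus. Since $\gamma(1-\gamma/4)-\gamma/4>0$, the prediction is correct. ∎

## 5 Summary and discussion

**Phases of the student–** Every regular student that generalises better than chance has an invariant cone. This form of structure is necessary in each individual run, unlike the visible feature clusters examined in [1]. Its formation breaks the symmetry $r\mapsto-r$ of the context distribution. At finite test length, the resulting jump is rounded by the function $e^{-M/\xi}$.

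**Learning local rules–** Locality is necessary and sufficient for zero test error to occupy positive volume at some bond dimension. It also keeps students that fit short strings with a margin close to the ordered phase. A small late change of the parameters can then take the test error from chance to zero.

**Limitations–** Theorem 5 gives a positive grokking probability but does not estimate it. We do not prove that a typical trajectory reaches the ordered phase, and the jump $\Delta$ in Theorem 3 may vanish. The repair in Theorem 6(b) uses different left and right tensors. Theorems 1, 2, 4 and 6 do not depend on the optimiser, but our dynamical statements cover neither Adam nor $L_1$ regularisation. An $L_1$ flow can remain on a coordinate subspace, so it might reach the null sets on which non-local rules are represented.

## References

[1] B. Žunkovič, E. Ilievski. Grokking phase transitions in learning local rules with gradient descent. arXiv:2210.15435.

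[2] A. Power et al. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.

[3] Z. Liu et al. Towards understanding grokking: an effective theory of representation learning. NeurIPS 2022.

[4] K. Lyu et al. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR 2024.

[5] M. Xu, G. Vardi, I. Safran. To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.

[6] N. Rubin, I. Seroussi, Z. Ringel. Grokking as a first order phase transition in two layer networks. ICLR 2024.

[7] Y. Bi, C. Zhang, Q. Wang, V. D. Calhoun. Grokking as a falsifiable finite-size transition. arXiv:2603.24746.

[8] A. Engel, C. Van den Broeck. *Statistical Mechanics of Learning*. Cambridge University Press, 2001.

[9] D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14, 1994.

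[10] E. Cohen-Karlik et al. Learning low dimensional state spaces with overparameterized recurrent neural nets. arXiv:2210.14064.

[11] T. Chen, T. Ma, Z. Li. Non-asymptotic length generalization. arXiv:2506.03085.

[12] J. Chung, H. Choi, S. J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755.

[13] M. O. Rabin. Probabilistic automata. *Information and Control* 6, 1963.

[14] P. Bougerol, J. Lacroix. *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.

[15] Y. Guivarc'h, É. Le Page. Spectral gap properties for linear random walks and Pareto's asymptotics for affine stochastic recursions. arXiv:1204.6004.

[16] G. Keller, C. Liverani. Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa* 28, 1999.

[17] D. Dolgopyat, P. Wright. The diffusion coefficient for piecewise expanding maps of the interval with metastable states. *Stoch. Dyn.* 12, 2012.

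[18] A. Avila, J. Bochi, J.-C. Yoccoz. Uniformly hyperbolic finite-valued SL(2,ℝ)-cocycles. *Comment. Math. Helv.* 85, 2010.

[19] C. L. Baldwin, C. R. Laumann, B. Spivak. The sign phase transition in the problem of interfering directed paths. arXiv:1709.03516.

[20] B. Rider, C. D. Sinclair. Extremal laws for the real Ginibre ensemble. *Ann. Appl. Probab.* 24, 2014.

[21] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* 85, 1957.

[22] P.-A. Absil, K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters* 55, 2006.

[23] I. Ya. Goldsheid, G. A. Margulis. Lyapunov indices of a product of random matrices. *Russian Math. Surveys* 44, 1989.

[24] H. Hennion. Sur un théorème spectral et son application aux noyaux lipchitziens. *Proc. Amer. Math. Soc.* 118, 1993.

## Appendix A. Geometry of the phase boundary

We prove Lemma 1.

**Closure–** Call a matrix *strictly positive* if it maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$. Adding a small strictly positive matrix to both components of an ordered tensor gives a point of $\mathcal O$.

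Conversely, let $A\in\overline{\mathcal O}$. Intersect the cones of approximating tensors with the unit ball and take a Hausdorff limit. This gives a non-zero invariant closed convex cone inside a half-space. The span of such a cone and its largest linear subspace are both invariant. If $A$ is irreducible, the cone is therefore proper. This proves (a).

**Regularity–** Call a matrix *generic* if its eigenvalues are non-zero and multiplicatively independent. The other matrices lie in a countable union of algebraic hypersurfaces. Pairs with neither matrix generic thus lie in a countable union of sets of codimension two.

Suppose $A_+$ is generic and $A_-$ is invertible. The complex Zariski closure $G$ of their semigroup is a group. It contains the full diagonal torus in an eigenbasis of $A_+$. Its Lie algebra $\mathfrak g$ is therefore spanned by the diagonal matrices and some matrix units $e_ie_j^T$.

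If some $e_ie_j^T$ is missing, then $\operatorname{span}\{e_k:e_ke_j^T\in\mathfrak g\}$ is a non-zero proper $\mathfrak g$-invariant subspace. All $\mathfrak g$-invariant subspaces are coordinate subspaces, and $A_-$ normalises $\mathfrak g$. So $A_-$ maps a coordinate subspace of some dimension $0<k<d$ onto another one. This imposes at least $k(d-k)\ge d-1$ independent real linear conditions on $A_-$. Such pairs lie in a semialgebraic set of codimension at least $d-1$. The same argument applies with the two symbols exchanged.

Every remaining invertible pair has $G=GL_d$. Such a pair is regular, because the last two conditions of regularity hold for a semigroup exactly when they hold for its real Zariski closure [23]. The invertible non-regular tensors thus lie in a countable union of sets of codimension at least $\min(2,d-1)$.

**The boundary–** Let $Z$ be the manifold of tensors with two prescribed non-zero ranks, and let $A\in Z$ preserve a proper cone. The map

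$$
(H,H')\mapsto\big((I+H_a)A_a(I+H'_a)\big)_{a=\pm}
$$

is a submersion into $Z$ at the origin. If all four matrices $H_a,H'_a$ are strictly positive, the image lies in $\mathcal O$. This is because a non-zero matrix preserving a proper cone cannot annihilate an interior vector.

The strictly positive tuples form an open cone. Hence, for all small $s$, the set $\mathcal O\cap Z$ contains a ball of radius proportional to $s$ within distance $s$ of $A$. So $A$ is not a density point of $Z\setminus\mathcal O$. By the Lebesgue density theorem, the ordered tensors in $Z\setminus\mathcal O$ form a null subset of $Z$.

By (a), every point of $\partial\mathcal O$ is ordered or reducible. Reducible tensors have codimension at least $\min_{0<k<d}k(d-k)=d-1$. Taking both ranks equal to $d$ completes (b). Taking the ranks $(d-1,d)$ and $(d,d-1)$ completes (c), since the other rank strata have codimension at least two. ∎

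## Appendix B. The transfer operator

We prove Lemma 2.

**Quasi-compactness–** For a fixed word, the ratio of sines in (F2) is continuous in $A$, uniformly in $r,r'$. For nearby points, sines and chord lengths are comparable. For distant points, the Hölder quotient is bounded by a multiple of the supremum norm. Thus (F2) gives $n_0$ and $C$ such that, for all $A,A'$ near $A_c$,

$$
\|P_A^{n_0}\phi\|_\alpha\le\tfrac12\|\phi\|_\alpha+C\|\phi\|_\infty,\qquad
\|(P_A-P_{A'})\phi\|_\infty\le C\|A-A'\|^\alpha\|\phi\|_\alpha. \tag{9}
$$

The second bound follows directly from the definition of $P_A$. The first shows that $P_A$ is power bounded, and by [24] its essential spectral radius is less than one. It remains to find the eigenvalues of $P=P_{A_c}$ on the unit circle. On even functions, (F1) shows that the only one is the simple eigenvalue 1.

**Odd eigenfunctions–** Let $Pg=\zeta g$, with $g$ odd and $|\zeta|=\|g\|_\infty=1$. Let $\Lambda$ be the preimage in the sphere of the support of $\bar\mu$. Since $|g|\le P^n|g|\to\bar\mu(|g|)$, we have $|g|=1$ on $\Lambda$. Strict convexity then gives $g([A_{c,a}r])=\zeta g(r)$ on $\Lambda$.

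For any second such pair $(g',\zeta')$, the function $gg'$ is even and $P^n(gg')=(\zeta\zeta')^ngg'$ on $\Lambda$. By (F1), $\zeta\zeta'=1$. There is therefore at most one such eigenvalue, and it is $\pm1$. It is simple: an eigenfunction that vanishes at a point of $\Lambda$ is zero, and power boundedness excludes Jordan blocks.

Multiply $g$ by a phase so that $Y=\{r\in\Lambda:g(r)=1\}$ is non-empty. This set is closed, invariant under $\zeta A_c$, and disjoint from $-Y$. By regularity, the normalised even powers of some product converge to a rank-one matrix $z\ell^T$. For $r\in Y$ with $\ell^Tr\ne0$, we get $\operatorname{sgn}(\ell^Tr)[z]\in Y$. This sign is therefore constant, and $Y$ lies in a half-space. It generates an invariant cone, which is proper by irreducibility. So $\zeta A_c$ is ordered, which proves (a).

If $A_c$ is ordered, then $\mu_R$ is a non-zero invariant functional on odd functions. The eigenvalue $\zeta$ therefore exists and equals 1, and $P^n\phi\to\mu_R(\phi)g/\mu_R(g)$. This convergence extends to all continuous odd functions. The function $h_R$ is continuous because hyperplanes are null. It is $P$-invariant because $\mu_L$ is stationary, and $\mu_R(h_R)=1$. Taking $\phi=h_R$ identifies the spectral projection as $\Pi\phi=\mu_R(\phi)h_R$.

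**Perturbation–** We use the stability theorem of [16] in the following form. Suppose Eq. (9) holds and, on a common closed invariant subspace, $P_{A_c}$ has the simple eigenvalue 1 with the rest of its spectrum in a smaller disc. Then

$$
P_A^n=\rho(A)^n\Pi_A+O(\kappa_1^n)
$$

for some $\kappa_1<1$, uniformly for $A$ near $A_c$. Here $\Pi_A$ is a rank-one spectral projection, $\rho(A)\to1$, and $\|(\Pi_A-\Pi)\phi\|_\infty=o(1)\|\phi\|_\alpha$.

Apply this to the even and the odd functions. On even functions the eigenvalue remains 1. On odd functions it is real by uniqueness, and at most 1 because $P_A$ is a Markov operator. This proves Eq. (4). Finally, take $g_A=\Pi_Ah_R$. It converges uniformly to $h_R$, and the first inequality in Eq. (9) bounds its Hölder norm. ∎

## Appendix C. The neighbourhood of the exact student

We prove Lemma 4. Each $o(1)$ below refers to $\theta\to\theta^*$ and is uniform over the strings considered.

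Divide $A_-$ by $\omega$, which changes no output. For $n\ge1$, the spectral decomposition is

$$
A_-^n=Q+(-e^\beta)^nQ'+R^n .
$$

The projections $Q,Q'$ and the remainder $R$ are continuous in $\theta$. At $\theta^*$ the remainder is nilpotent, so its powers are continuous there uniformly in $n$. For $n\beta\le1$, the middle coefficient has modulus at most $e$. At $\theta^*$, the products $A_+Q'$, $Q'A_+$, $v^TQ'$ and $Q'u$ all vanish. Consequently,

$$
A_+A_-^n,\qquad A_-^nA_+,\qquad v^TA_-^n,\qquad A_-^nu
$$

are within $o(1)$ of their values at $\theta^*$, uniformly over all $n\ge0$ with $n\beta\le1$.

Write a left context as $v^TA_-^{n_0}$ followed by blocks $A_+A_-^n$. By Eq. (7), any $K$ consecutive blocks multiply to $2^Kr_q\ell_p^T+o(1)$, where $p$ records their last $K$ symbols. A unit vector within $2^{-K-1}$ of some $\ell_{p'}$ has inner product at least $2^{-K-1}$ with $r_q$. After these blocks and normalisation, it becomes $\ell_p+o(1)$. The error bound does not depend on the incoming error, so errors do not accumulate.

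Fewer than $K$ blocks remain at the end, and they add another $o(1)$. The same argument with the blocks $A_-^nA_+$ handles the right context. Thus $\hat y=y+o(1)$ on every string whose runs of $-$ satisfy $n\beta\le1$. This proves both statements about errors.

On $\overline{\mathcal O}$ the spectral radius of $A_-$ is an eigenvalue, which near $\theta^*$ forces $\beta\le0$. Since $\beta$ is Lipschitz there, $\operatorname{dist}(A,\mathcal O)\ge c\beta$ after shrinking $\mathcal U$. ∎
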